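# Exponentially small stick zones for a friction problem in the linear elastic model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how sticking begins when a small Tresca friction threshold $tg$ acts on a three-dimensional elastic body, possibly anisotropic and inhomogeneous. To each nondegenerate zero of the frictionless slip we attach the extinction time $T$ of an explicit differential equation on $2\times2$ matrices. Near this zero, the stick zone has diameter at most $e^{-(T+o(1))/t}$. If the slip gradient avoids a closed null set of matrices, the exponent is exact: the zone contains a disc of radius $e^{-(T+o(1))/t}$. It is nevertheless a needle, in the sense that its width is negligible compared with its diameter. For isotropic materials, only multiples of orthogonal matrices can be exceptional. The main tool is a rigidity result for entire solutions which uses no maximum principle.

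## 1 Introduction

**General context and motivation.** Under the Tresca law, the surface of an elastic body splits into a part that slips and a part that sticks. This splitting governs the sensitivity analysis of Bourdin, Caubet and Jacob de Cordemoy [3]. They perturb a positive friction threshold and, under suitable hypotheses, identify the derivative of the solution. It satisfies a Dirichlet condition where the body sticks strictly, a singular Robin condition where it slips, and tangential Signorini conditions elsewhere.

We ask what becomes of this splitting as the threshold tends to zero. A frictionless body typically slips everywhere except at a few isolated points, which may be forced by topology. *Does an arbitrarily small friction turn such a point into a stick zone of positive area? If so, what are the size and the shape of that zone?* The derivative of the solution at zero friction does not detect such a zone (Remark 2.11).

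**Objective and methodology.** With the notation recalled in Section 2, let $u_t$, for $t>0$, solve

$$
\left\{\begin{array}{rl}
-\operatorname{div}(\mathrm{Ae}(u_t))=f&\text{in }\Omega\subset\mathbb R^3,\\
u_t=0&\text{on }\Gamma_{\rm D},\\
\sigma_{\rm n}(u_t)=h&\text{on }\Gamma_{\rm N},\\
|\sigma_\tau(u_t)|\le tg,\quad u_{t\tau}\cdot\sigma_\tau(u_t)+tg|u_{t\tau}|=0&\text{on }\Gamma_{\rm N}.
\end{array}\right.\tag{TP$_t$}
$$

Let $F$ be the frictionless solution, for which $\sigma_\tau(F)=0$. Let $p$ be a zero of $F_\tau$ at which $M_0:=\nabla F_\tau(p)$ is invertible. Let $K$ be $g(p)$ times the tangential block of the surface Green tensor of the tangent half-space with moduli $\mathrm A(p)$.

We show that the slope of $u_{t\tau}$ near its zeros, seen at the scale $e^{-s/t}$, follows the equation

$$
\mathcal M'(s)=-\mathcal B(\mathcal M(s))\,\mathcal M(s),\qquad \mathcal M(0)=M_0,\tag{1.1}
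$$

where

$$
\mathcal B(M):=\int_{\mathbb S^1}K(\omega)W(M\omega)\,d\omega,\qquad W(z):=\frac1{|z|}\Big(I-\frac{z\otimes z}{|z|^2}\Big).
$$

Up to the threshold, $W$ is the Robin coefficient of [3]. The solution of (1.1) reaches $0$ at a finite time $T$. For $M_0$ in an open set $\mathcal G$ of full measure, it becomes asymptotically of rank one as it does so. We prove that the limit of the slip at the final scale then depends on one variable only, and we use this to produce a stick disc.

**Main result.** Let $Z_t$ be the zero set of $u_{t\tau}$ near $p$. Let $\varrho_t$ be the supremum of the radii of the discs in $Z_t$ on which $|\sigma_\tau(u_t)|\le tg/2$ a.e. For data that are smooth near $p$, Theorem 2.9 gives $\limsup_{t\to0} t\log\operatorname{diam}Z_t\le-T$. If $M_0\in\mathcal G$, it gives

$$
\lim_{t\to0}t\log\varrho_t=\lim_{t\to0}t\log\operatorname{diam}Z_t=-T,\qquad \lim_{t\to0}\frac{\operatorname{width}Z_t}{\operatorname{diam}Z_t}=0 .
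$$

For $M_0\notin\mathcal G$ we prove only the upper bound and the nonemptiness of $Z_t$.

**Applications.** For an isotropic material, $\mathcal G$ contains every invertible matrix that is not a multiple of an orthogonal one. For any smooth material and a generic load, a closed friction surface of nonzero Euler characteristic sticks on a set of positive area for all small $t$. We determine the exponential order of this area.

**Novelty and relation to earlier work.** Exponentially small stick radii can be read off classical solutions for isotropic half-spaces with Coulomb friction, such as those of Lubkin [9] and Spence [12]; see also [7]. These solutions rely on planar or axial symmetry. For the scalar analogue of (TP$_t$), Allen, Lindgren and Petrosyan [1] proved that the regions of positive and negative slip are separated. They use subharmonicity and monotonicity formulas specific to the scalar equation. Rüland and Shi [11] reduce the frictionless isotropic Signorini problem to a scalar one, whereas the boundary problem here remains a system.

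To our knowledge, neither the existence of the stick disc nor its exponent was known without symmetry, even for isotropic materials. The needle shape shows that the round zones of the classical solutions are exceptional.

Two ideas are borrowed. Following a polynomial approximation across scales through an explicit potential is the method of Andersson, Shahgholian and Weiss [2] for the unstable obstacle problem. Using a fundamental matrix as a weight in an energy identity is in the spirit of Luo and Maz'ya [10]. The flow (1.1), its invariant measure, and the determinant argument of Proposition 2.4 appear to be new.

**Organization of the paper.** Subsection 2.1 studies three auxiliary problems, and Subsection 2.2 combines them to prove the main theorem. Section 3 contains the applications. Appendix A states the classical results that we use.

## 2 Main result

We work in the framework of [3]. The set $\Omega\subset\mathbb R^3$ is a bounded connected open set with $C^1$ boundary $\Gamma=\Gamma_{\rm D}\cup\Gamma_{\rm N}$. The two parts are disjoint and have positive measure, and almost every point of $\Gamma_{\rm N}$ is interior to it. The stiffness tensor $\mathrm A$ is bounded, has the usual symmetries, and is uniformly positive on symmetric matrices. The strain is $\mathrm e(u)$, and $\sigma_{\rm n},\sigma_\tau$ are the normal and shear stresses. We take $f\in L^2(\Omega,\mathbb R^3)$ and $h,g\in L^2(\Gamma_{\rm N})$ with $g>0$ a.e. Then (TP$_t$) has a unique solution, and the boundary conditions hold a.e. [3, 6].

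Throughout this section we assume:

**(H)** The point $p$ is interior to $\Gamma_{\rm N}$. The data $\Gamma,\mathrm A,f,h,g$ are $C^\infty$ near $p$, and $g(p)>0$. Moreover $F_\tau(p)=0$ and $M_0=\nabla F_\tau(p)$ is invertible.

We use a chart of $\Gamma$ centred at $p$ and isometric at $p$. Tangent fields are written in a smooth orthonormal frame that agrees with the coordinate frame at $p$.

Discs are denoted by $D(x,r)$, and $D_r:=D(0,r)$. Matrices carry the Frobenius norm, and for $M\neq0$ we set

$$\Delta(M):=|\det M|/|M|^2\in[0,1/2].$$

We write $\|\cdot\|_s$ for the norm of $H^s(\mathbb R^2)$. Integrals involving distributions are duality pairings. We fix radial functions $\phi,\eta\in C_c^\infty(D_1)$ with $\phi\ge0$, $\int\phi=1$, $0\le\eta\le1$ and $\eta=1$ on $D_{1/2}$, and we put $\phi_r:=r^{-2}\phi(\cdot/r)$. The parameter $t$ is small. Constants $c,C>0$ do not depend on $t$, on points or on radii.

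### 2.1 Three auxiliary problems

#### 2.1.1 A boundary equation for the slip

Put $\lambda_t:=-\sigma_\tau(u_t)/(tg)$. Let $\mathcal Sz$ be the displacement, clamped on $\Gamma_{\rm D}$, produced by a traction $z$ on $\Gamma_{\rm N}$. Then

$$
|\lambda_t|\le1,\qquad\lambda_t\cdot u_{t\tau}=|u_{t\tau}|,\qquad u_t=F-t\,\mathcal S(g\lambda_t).\tag{2.1}
$$

We restrict $\lambda_t$ to a small coordinate disc and extend it by zero. By Proposition A.1, after cutting off and extending symbols, there is $R>0$ such that $u_{t\tau}$ coincides on $D_R$ with

$$
w_t:=\Theta_t-tP\lambda_t ,
$$

a function defined on all of $\mathbb R^2$. Here:

- the $\Theta_t$ are bounded in $C_c^\infty(\mathbb R^2)$, and $\Theta_t=F_\tau+O(t)$ in $C^2(D_R)$;
- $P$ is a real classical pseudodifferential operator of order $-1$, whose principal symbol $G(x,\xi)$ is Hermitian and satisfies $G\ge c|\xi|^{-1}I$.

We take $R$ so small that $|F_\tau(x)|\ge c|x|$ on $D_R$.

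The kernel $K$ of the introduction is the inverse Fourier transform of $G(0,\cdot)$. It is real, smooth away from $0$, and homogeneous of degree $-1$. In the plane, the inverse transform of an even function $a(\xi)$ of degree $-1$ is $a(x^\perp)/(2\pi)$. Applying this to $z\cdot G(0,\xi)z$ gives

$$
z\cdot K(x)z\ge c|z|^2/|x|\qquad(z\in\mathbb R^2).\tag{2.2}
$$

The kernel $\mathcal P$ of $P$ satisfies

$$
|\partial^\alpha\mathcal P(x,y)|\le C_\alpha|x-y|^{-1-|\alpha|},\qquad \lim_{(x,r)\to0}r\mathcal P(x+ry,x+rz)=K(y-z)\quad(y\ne z).\tag{2.3}
$$

In particular $w_t$ is continuous and uniformly bounded, and $|w_t-F_\tau|\le Ct$ on $D_R$. We define the *slope* of $w_t$ at the point $x$ and the scale $r$ by

$$M_t(x,r):=\nabla(\phi_r*w_t)(x).$$

Call $\psi\in C_c^\infty(\mathbb R^2)$ *admissible* if it is orthogonal to affine functions. In that case $K_\psi(z):=\int\psi(y)K(y-z)\,dy$ is $O((1+|z|)^{-3})$.

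**Lemma 2.1.** *For $x\in\mathbb R^2$, $0<r\le1$ and $\ell\ge1$,*

$$
\big\|r^{-1}\big(w_t(x+r\,\cdot)-w_t(x)\big)-M_t(x,r)\,\cdot\big\|_{C^{1/2}(D_\ell)}\le C_\ell(t+r),\tag{2.4}
$$

$$
|r\partial_rM_t(x,r)|\le C(t+r),\qquad|M_t(x,r)-\nabla\Theta_t(x)|\le Cr+Ct\log(2/r).\tag{2.5}
$$

*If $\psi$ is admissible, $t\to0$, $x\to0$ and $r\le t^2$, then*

$$
\frac1{tr}\int\psi(y)w_t(x+ry)\,dy+\int K_\psi(z)\lambda_t(x+rz)\,dz\longrightarrow0.\tag{2.6}
$$

*Proof.* Split $\lambda_t$ into its restriction to $D(x,2\ell r)$ and the rest. By (2.3), the contribution of the first part to $r^{-1}P\lambda_t(x+r\,\cdot)$ is bounded in $C^{1/2}(D_\ell)$. The contribution of the second has bounded second derivatives on $D_\ell$. Hence $r^{-1}w_t(x+r\,\cdot)$ is affine up to $O(t+r)$ in $C^{1/2}(D_\ell)$.

Since mollification preserves affine maps, we obtain (2.4) and the first bound in (2.5). The second follows by integrating in $r$ the corresponding bound for $P\lambda_t$ alone.

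In (2.6), the contribution of $\Theta_t$ is $O(r/t)$. The function $z\mapsto\int\psi(y)\,r\mathcal P(x+ry,x+rz)\,dy$ tends pointwise to $K_\psi$. It is dominated by $C(1+|z|)^{-3}$, by (2.3) and Taylor's formula, so it converges in $L^1$. ∎

#### 2.1.2 A friction problem on the whole plane

In this part, constants depend only on $K$ and the fixed cutoff functions.

**Definition 2.2.** Let $\lambda:\mathbb R^2\to\mathbb R^2$ be measurable with $|\lambda|\le1$. A *potential* of $\lambda$ is a continuous field $U$ such that $\int\psi U=-\int K_\psi\lambda$ for all admissible $\psi$. If also $\lambda\cdot U=|U|$ a.e., then $(U,\lambda)$ is an *entire solution*. It is *one-dimensional* if $\partial_vU=0$ and $\partial_v\lambda=0$ for some unit vector $v$.

These notions are invariant under translations and under the scaling $U^r:=U(r\,\cdot)/r$, $\lambda^r:=\lambda(r\,\cdot)$.

We need a regularization of $K$ that retains the positivity (2.2). Take $\chi\in C_c^\infty(0,1/2)$ with $\chi\ge0$ and $\int\chi=1$. For a small constant $c_1>0$, set

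$$
\kappa(x):=c_1I+\chi(|x|)\Big(K(-x/|x|)-c_1I\int_0^\infty\eta(s,0)^2ds\Big),\qquad k:=\eta^2\kappa .
$$

By (2.2), the symmetric part of $\kappa$ is at least $c_1I$. Also $\int_0^\infty k(s\omega)\,ds=K(-\omega)$ for $|\omega|=1$. Therefore

$$K_r(x):=\int_0^{1/r}k(-sx)\,ds$$

is smooth and equals $K(x)$ for $|x|\ge r$. The kernel $J:=K-K_1$ is supported in $\overline{D_1}$. Convolution with $J$ is a pseudodifferential operator with principal symbol $G(0,\xi)$.

Every $\lambda$ has a potential, namely

$$x\mapsto-J*\lambda(x)-\int\big[K_1(x-z)-K_1(-z)-x\cdot\nabla K_1(-z)\big]\lambda(z)\,dz .$$

Given any potential $U$, let $\bar U_r:=U+(K-K_r)*\lambda$. Testing with second derivatives gives $\nabla^2\bar U_r=-(\nabla^2K_r)*\lambda$. Thus $\bar U_r$ is smooth and $|\nabla^2\bar U_r|\le C/r$. With $M(r):=\nabla\bar U_r(0)$ we get

$$
U^r=-J*\lambda^r+r^{-1}\bar U_r(r\,\cdot),\qquad rM'(r)=\int k\,\nabla\lambda^r,\qquad|rM'(r)|\le C,\tag{2.7}
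$$

and consequently

$$
\|U^r-U^r(0)-M(r)\,\cdot\|_{C^{1/2}(D_1)}\le C,\qquad|M(r)-\nabla(\phi_r*U)(0)|\le C_1.\tag{2.8}
$$

Finally, every matrix field $X\in H^{-1/2}_{\rm loc}$ satisfies

$$
\int\operatorname{tr}\big(k\,(J*X)^\top X\big)\ge c\|\eta X\|_{-1/2}^2-C\|X\|_{H^{-1}(D_4)}^2 .\tag{2.9}
$$

To see this, commute one factor $\eta$ with the convolution. The commutator has order $-2$, so its contribution is bounded by the last term. The remaining quadratic form in $\eta X$ has a principal symbol with Hermitian part $G(0,\xi)\otimes\operatorname{sym}\kappa(x)\ge c|\xi|^{-1}$, and Gårding's inequality applies.

The next lemma uses the classical method of difference quotients [5].

**Lemma 2.3.** *An entire solution satisfies $\lambda,\nabla U\in H^{1/2}_{\rm loc}$. The distribution $\nabla U^\top\nabla\lambda$ is a measure with values in the symmetric positive semidefinite matrices. On $\{U\ne0\}$ one has $\nabla\lambda=W(U)\nabla U$. Moreover*

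$$
\|\eta\nabla\lambda\|^2_{-1/2}\le C(1+|M(1)|)\,\|\nabla\lambda\|_{H^{-1}(D_4)}.\tag{2.10}
$$

*Proof.* Let $\partial_v^\epsilon$ denote a difference quotient in the direction $v$. Put $X=\partial^\epsilon_v\lambda\otimes v$ and $Y=\partial_v^\epsilon U\otimes v$. Since $\lambda\in\partial|\cdot|(U)$, we have $\partial^\epsilon_v\lambda\cdot\partial^\epsilon_vU\ge0$, hence $\int\operatorname{tr}(kY^\top X)\ge0$.

Now $Y=-J*X+\partial_v^\epsilon\bar U_1\otimes v$, and $X$ is bounded in $H^{-1}(D_4)$. By (2.9), $\eta X$ is bounded in $H^{-1/2}$. By translation invariance $\lambda\in H^{1/2}_{\rm loc}$, and then $U\in H^{3/2}_{\rm loc}$ by (2.7).

The difference quotients of $\lambda$ and $U$ now converge strongly in $H^{-1/2}_{\rm loc}$ and $H^{1/2}_{\rm loc}$. Thus $\partial_vU\cdot\partial_v\lambda\ge0$. Since $\nabla U=0$ a.e. on $\{U=0\}$, we have $\lambda\cdot\partial_iU=\partial_i|U|$. Hence

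$$\partial_iU\cdot\partial_j\lambda=\partial_{ij}|U|-\lambda\cdot\partial_{ij}U$$

is symmetric in $i,j$. The formula on $\{U\ne0\}$ is the chain rule.

Repeating the first computation with $X=\nabla\lambda$ and $Y=\nabla U$ gives (2.10), because $\|\nabla\bar U_1\|_{C^1(D_1)}\le|M(1)|+C$ and $\|\nabla\lambda\|_{H^{-1}(D_4)}\le C$. ∎

The following rigidity result is the central step. By (2.7), $\det M(r)$ grows at most like $(\log r)^2$. We show that a nearly degenerate slope would force faster growth unless the solution is one-dimensional.

**Proposition 2.4.** *There is $\Delta_1>0$ with the following property. If an entire solution satisfies $|M(r)|\to\infty$ and $\limsup\Delta(M(r))\le\Delta_1$ as $r\to\infty$, then it is one-dimensional.*

*Proof.* Let $r$ be large, put $r_j:=2^jr$ for $j\ge0$, and set

$$\overline M=\overline M(r):=\sum_{j\ge0}2^{-j-1}M(r_j).$$

Fix a $2\times2$ matrix $E$. Put $X_j:=\nabla\lambda^{r_j}E$ and $Y_j:=\nabla U^{r_j}E$. By (2.7),

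$$
Y_j=-J*X_j+\overline ME+S_j,\qquad S_j(y):=\big(\nabla\bar U_{r_j}(r_jy)-\overline M\big)E.\tag{2.11}
$$

Define

$$
a_j:=\|\eta X_j\|_{-1},\qquad d_j:=\|\eta X_j\|_{-1/2}^2+\int\eta^2\operatorname{tr}(Y_j^\top X_j),
$$

and let $a^2:=\sum2^{-j-1}a_j^2$ and $d:=\sum2^{-j-1}d_j$. We have $a_j\le C|E|$. By scaling, $\|X_j\|_{H^{-1}(D_4)}\le Ca_{j+3}$.

*Step 1: the smooth remainders.* We have

$$\big(\nabla\bar U_{r_{i+1}}-\nabla\bar U_{r_i}\big)(r_iy)\,E=(K_1-K_2)*X_i(y).$$

The kernel $K_1-K_2$ is smooth and supported in $\overline{D_2}$, so this function has norm at most $Ca_{i+3}$ in $C^1(D_1)$. Summing these increments at $y=0$ bounds $S_j(0)$. Summing their gradients over $i\ge j$ bounds $\nabla S_j$, since $\nabla^2\bar U_\rho\to0$ as $\rho\to\infty$. The result is

$$\|S_j\|_{C^1(D_1)}\le C\sum_{i\ge0}\min(1,2^{j-i})\,a_i .$$

Since $2^{(i-j)/2}\min(1,2^{j-i})=2^{-|i-j|/2}$, Young's convolution inequality gives

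$$
\sum_j2^{-j}\|S_j\|^2_{C^1(D_1)}\le Ca^2.\tag{2.12}
$$

*Step 2: for every $\varepsilon>0$ and all large $r$, we have $a_j^2\le\varepsilon d_j$ for all $j$ and $E$.* Let $\alpha_j$ be the largest singular value of $M(r_j)$, and let $n_j$ be a corresponding unit right singular vector. By (2.8), for large $r$,

$$
|U^{r_j}(y)-M(r_j)y|\le C,\qquad|U^{r_j}(y)|\ge\alpha_j|y\cdot n_j|-C\qquad(y\in D_1).\tag{2.13}
$$

Choose $\theta\in C_c^\infty(\mathbb R;[0,1])$, equal to $1$ near $0$, with small $H^{1/2}(\mathbb R)$ norm. Put $\theta_j(y):=\theta(y\cdot n_j)$. By Lemma A.3 and duality,

$$\|\theta_j\eta X_j\|_{-1}^2\le C\|\theta\|^2_{H^{1/2}(\mathbb R)}\,d_j .$$

On $D_1\cap\operatorname{supp}(1-\theta_j)$, (2.13) shows that $|U^{r_j}|\to\infty$ as $r\to\infty$, uniformly in $j$. On that set $X_j=W(U^{r_j})Y_j$, so $|X_j|^2=\operatorname{tr}(Y_j^\top X_j)/|U^{r_j}|$. Hence $\|(1-\theta_j)\eta X_j\|_{0}^2\le o(1)\,d_j$, which proves the claim.

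*Step 3: the determinant.* By Lemma 2.3, $Y_j^\top X_j$ is symmetric and positive semidefinite. Therefore

$$\int\operatorname{tr}(kY_j^\top X_j)\ge c_1\int\eta^2\operatorname{tr}(Y_j^\top X_j).$$

Inserting (2.11) and using (2.9), we get

$$
c\,d_j\le\int\operatorname{tr}\big(k(\overline ME)^\top X_j\big)+Ca_{j+3}^2+Ca_j\|S_j\|_{C^1(D_1)} .
$$

Sum with the weights $2^{-j-1}$. By (2.12), the error terms add up to at most $Ca^2$. In particular $d<\infty$, and Step 2 allows us to absorb them. For all large $r$ and all $E$,

$$
c\,d\le\sum_j2^{-j-1}\int\operatorname{tr}\big(k(\overline ME)^\top X_j\big).\tag{2.14}
$$

Suppose that $\overline M(r)v=0$ for one such $r$ and a unit vector $v$. With $E=v\otimes v$ we get $d=a=0$. Thus $\partial_v\lambda=0$ on $\mathbb R^2$, and (2.11)–(2.12) give $\partial_vU=0$. This is the desired conclusion.

Otherwise $\overline M(r)$ is invertible for all large $r$, and we take $E=\overline M^{-1}$. By (2.7), inequality (2.14) becomes

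$$
c\,d\le\operatorname{tr}\big(r\overline M'\,\overline M^{-1}\big)=r\frac{d}{dr}\log|\det\overline M(r)|.\tag{2.15}
$$

*Step 4: a lower bound for $d$.* With this choice of $E$, (2.11), (2.12) and Step 2 give

$$\|Y_0-I\|^2_{L^2(D_1)}\le Ca^2\le Cd .$$

Assume $\Delta_1\le1/8$ and let $\Sigma:=\{y\in D_{1/2}:|y\cdot n_0|\ge\Delta_1\}$. For large $r$, the smaller singular value of $M(r)$ is at most $4\Delta_1\alpha_0$. So (2.13) gives

$$\tfrac12\alpha_0|y\cdot n_0|\le|U^r(y)|\le4\alpha_0|y\cdot n_0|\qquad\text{on }\Sigma.$$

If $q$ is a unit vector orthogonal to $U^r$, then on $\Sigma$

$$\operatorname{tr}(Y_0^\top X_0)=\frac{|Y_0^\top q|^2}{|U^r|}\ge\frac{\frac12-|Y_0-I|^2}{|U^r|}.$$

Integrating over $\Sigma$, we find

$$2d\ge\frac{c\log(1/\Delta_1)}{\alpha_0}-\frac{Cd}{\alpha_0\Delta_1}.$$

We know that $\alpha_0\to\infty$, and that $\alpha_0\le C\log r$ for large $r$ by (2.7). Hence (2.15) yields, for large $r$,

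$$r\frac d{dr}\log|\det\overline M(r)|\ge\frac{c\log(1/\Delta_1)}{\log r},$$

where $c$ depends neither on $\Delta_1$ nor on the solution. Fix $\Delta_1$ so that $c\log(1/\Delta_1)\ge3$. Then $|\det\overline M(r)|$ grows at least like $(\log r)^3$. This contradicts $|\overline M(r)|=O(\log r)$. ∎

**Lemma 2.5.** *For all $L,\varepsilon>0$ there is $\delta_0>0$ with the following property. Let $(U,\lambda)$ be a one-dimensional entire solution with $|M(1)|\le L$. If $\delta\le\delta_0$ and $\int_{D_\delta}\lambda=0$, then*

$$\|\lambda^\delta\|_{L^2(D_1)}+\|U^\delta\|_{L^\infty(D_1)}\le\varepsilon.$$

*Proof.* View $\lambda$ as a function of one variable and set

$$
[\lambda]_\rho^2:=\int_{-\rho}^\rho\!\int_{-\rho}^\rho\frac{|\lambda(s)-\lambda(s')|^2}{|s-s'|^2}\,ds\,ds',\qquad\omega(\rho):=\min_{z\in\mathbb R^2}\|\lambda^\rho-z\|_{L^2(D_1)}.
$$

We have $\omega(\rho)^2\le C\rho^{-2}\int_{-\rho}^{\rho}\int_{-\rho}^{\rho}|\lambda(s)-\lambda(s')|^2$. This gives the first two of the inequalities

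$$
\omega(\rho)\le C[\lambda]_\rho,\qquad\int_0^\rho\omega(s)^2\frac{ds}s\le C[\lambda]^2_\rho,\qquad[\lambda]_{\rho/4}^2\le C(1+|M(\rho)|)\,\omega(4\rho).
$$

The third follows from (2.10) applied to $(U^\rho,\lambda^\rho)$.

Consider any sequence of solutions as in the statement, with $\delta\to0$. The third inequality bounds $[\lambda]_{1/4}$. The second then provides radii $\rho\in(\sqrt\delta,1/16)$ with $\omega(4\rho)\to0$.

We claim that $M(\rho)$ stays bounded. First,

$$|U(0)|\le\sup_{D_\delta}|U-U(0)|,\tag{2.16}$$

since otherwise $\lambda\cdot U(0)>0$ on $D_\delta$, contrary to $\int_{D_\delta}\lambda=0$. By (2.7) and (2.8), it follows that $|U(0)|=O(\delta\log(1/\delta))=o(\rho)$. If $|M(\rho)|\to\infty$, then along a subsequence $U^\rho/|M(\rho)|$ tends to a nonzero linear map. Then $\lambda^\rho$ tends in $L^2(D_1)$ to an odd field of unit length, which contradicts $\omega(4\rho)\to0$.

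It follows that $[\lambda]_{\rho/4}\to0$. Hence $\|\lambda^\delta\|_{L^2(D_1)}=\omega(\delta)\le C[\lambda]_{\rho/4}\to0$. In particular, $U^\delta$ vanishes on $D_1$ outside a set whose measure tends to $0$. By (2.8), $U^\delta$ is an affine map plus a function bounded in $C^{1/2}$. The affine map is bounded on half of the disc, hence bounded. So $U^\delta$ is bounded in $C^{1/2}(D_1)$ and tends uniformly to $0$. ∎

#### 2.1.3 A matrix differential equation

For $M\ne0$, put $\lambda_M(y):=My/|My|$ and

$$V(M):=\int k\,\nabla\lambda_M .$$

Integration by parts shows that $V$ is continuous, bounded and homogeneous of degree $0$. If $M$ is invertible, then $\nabla\lambda_M=W(My)M$, and polar coordinates give $V(M)=\mathcal B(M)M$. Thus (1.1) reads $\mathcal M'=-V(\mathcal M)$, and $V$ is smooth on $GL_2(\mathbb R)$.

**Proposition 2.6.**

(i) *There are $c_0,\Delta_0>0$ such that $V(M):M\ge2c_0|M|$ whenever $\Delta(M)\le\Delta_0$, and $V(M):\nabla\log\Delta(M)\ge1/|M|$ whenever $0<\Delta(M)\le\Delta_0$.*

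(ii) *For each invertible $M_0$, the maximal solution of (1.1) in $GL_2(\mathbb R)$ is defined on a bounded interval $[0,T)$, and $\mathcal M(s)\to0$ as $s\to T$.*

(iii) *The set $\mathcal G$ of invertible $M_0$ for which $\Delta(\mathcal M(s))\to0$ as $s\to T$ is open. Its complement has Lebesgue measure zero.*

*Proof.* (i) Let $M=z\otimes n$ with $|n|=1$. Then $\nabla\lambda_M$ is $2|z|^{-1}z\otimes n$ times the length measure on the line $\{y\cdot n=0\}$. By (2.2),

$$V(M):M=2|z|^{-1}\,z\cdot\big(K(n^\perp)+K(-n^\perp)\big)z\ge c|M|.$$

The first inequality follows by continuity and homogeneity.

For invertible $M$, (2.2) shows that $\operatorname{tr}\mathcal B(M)$ is comparable to $\int_{\mathbb S^1}|M\omega|^{-1}d\omega$. Hence

$$
c\log(1/\Delta(M))\le|M|\operatorname{tr}\mathcal B(M)\le C\log(1/\Delta(M)).\tag{2.17}
$$

Since $V:\nabla\log\Delta=\operatorname{tr}\mathcal B-2\,V:M/|M|^2$, the second inequality follows.

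(ii) Introduce the time $\vartheta$ given by $d\vartheta=ds/|\mathcal M|$. In this time, $\log|\mathcal M|$ has a bounded derivative, and $\log(1/\Delta)$ grows at most exponentially by (2.17). So the solution stays in $GL_2(\mathbb R)$ for all $\vartheta\ge0$. Also $|\det\mathcal M|\le e^{-c\vartheta}|\det M_0|$.

If $\Delta<\Delta_0$ at some time, then by (i) both $\Delta$ and $|\mathcal M|$ decay exponentially from then on. Otherwise $|\mathcal M|^2\le|\det\mathcal M|/\Delta_0$ decays exponentially. In both cases $T=\int_0^\infty|\mathcal M|\,d\vartheta$ is finite.

(iii) By this alternative, $M_0\in\mathcal G$ exactly when $\Delta<\Delta_0$ at some time. This is an open condition. The set $\mathcal E:=GL_2(\mathbb R)\setminus\mathcal G$ is a forward invariant cone on which $\Delta\ge\Delta_0$.

The matrix $W$ is the Hessian of $|z|$, so $\sum_mz_m\partial_iW_{lm}=-W_{li}$. Differentiating $V(M)=\mathcal B(M)M$ therefore gives

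$$\operatorname{div}V=(-1+2)\operatorname{tr}\mathcal B=V:\nabla\log|\det M|.$$

Thus $V/|\det M|$ is divergence free, and the flow in the time $\vartheta$ preserves the measure

$$d\mathfrak m:=\frac{dM}{|M|\,|\det M|}.$$

Let $\mathcal E_b:=\mathcal E\cap\{|\det M|\le b^2\}$. The density of $\mathfrak m$ is homogeneous of degree $-3$ on $\mathbb R^4$, and $\Delta\ge\Delta_0$ on $\mathcal E$. So $\mathfrak m(\mathcal E_b)=b\,\mathfrak m(\mathcal E_1)<\infty$. The time-one map sends $\mathcal E_1$ injectively into $\mathcal E_b$ for some $b<1$. Hence $\mathfrak m(\mathcal E_1)=0$, and $\mathcal E$ is a null set. ∎

### 2.2 Asymptotic analysis of the Tresca friction problem

#### 2.2.1 Evolution of the slope and a criterion for sticking

Call a pair $(x,\rho)\in D_{R/2}\times[0,t^2]$ *balanced* in either of the following cases:

- $\rho=0$ and $w_t(x)=0$;
- $\rho>0$ and $\int_{D(x,\rho)}\lambda_t=0$.

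In the second case, the argument for (2.16) and estimate (2.4) give $|w_t(x)|\le C\rho(t+|M_t(x,\rho)|)$. Together with (2.5) and $|F_\tau(x)|\ge c|x|$, this shows that every balanced pair satisfies

$$
|x|\le Ct,\qquad\frac{|w_t(x)|}r\le Ct+C\frac\rho r|M_t(x,r)|\qquad(0<r\le t^2,\ r\ge\rho).\tag{2.18}
$$

**Lemma 2.7.** *For each $\varepsilon>0$ there is $\gamma\in(0,1)$ with the following property. If $(x,\rho)$ is balanced, $\rho\le\gamma r$, $r\le t^2$ and $t\le\gamma\min(1,|M_t(x,r)|)$, then*

$$\big|t^{-1}r\partial_rM_t(x,r)-V(M_t(x,r))\big|\le\varepsilon .$$

*Proof.* Take a sequence of such data with $\gamma\to0$. We may assume that $M_t(x,r)/|M_t(x,r)|\to N$. By (2.4) and (2.18),

$$\frac{w_t(x+ry)}{r|M_t(x,r)|}\to Ny$$

locally uniformly. Hence $\lambda_t(x+r\,\cdot)\to\lambda_N$ in $L^1_{\rm loc}$.

The components of $\psi:=\nabla(2\phi+y\cdot\nabla\phi)$ are admissible, and

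$$r\partial_rM_t(x,r)=r^{-1}\int w_t(x+ry)\otimes\psi(y)\,dy .$$

By (2.6), $t^{-1}r\partial_rM_t(x,r)$ tends to the matrix $\widetilde V$ with columns $-\int K_{\psi_i}\lambda_N$.

It remains to see that $\widetilde V=V(N)$. Let $U$ be a potential of $\lambda_N$. Since $\lambda_N$ is homogeneous of degree $0$, for all $r>0$ we have $r\partial_r\nabla(\phi_r*U)(0)=\widetilde V$ and $rM'(r)=V(N)$. By (2.8), $(\widetilde V-V(N))\log r$ is bounded, so the two matrices agree. ∎

Write $m_x(s):=M_t(x,e^{-s/t})$ for $s\ge s_t:=2t\log(1/t)$. Then $|m_x'|\le C$, and the conclusion of Lemma 2.7 reads $|m_x'+V(m_x)|\le\varepsilon$. By (2.5) and (2.18), $m_x(s_t)\to M_0$ uniformly over balanced pairs.

Fix $T^-<T$. The field $V$ is Lipschitz near the compact set $\mathcal M([0,T^-])\subset GL_2(\mathbb R)$. Gronwall's lemma therefore gives

$$
\sup_{s_t\le s\le T^-}|m_x(s)-\mathcal M(s)|\longrightarrow0\qquad(t\to0),\tag{2.19}
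$$

uniformly over balanced pairs with $\rho\le te^{-T^-/t}$.

The next lemma turns approximate sticking into exact sticking.

**Lemma 2.8.** *There is $\varepsilon_0>0$ with the following property. If $x_0\in D_{R/2}$, $0<\rho\le t^2$ and*

$$\|\lambda_t(x_0+\rho\,\cdot)\|_{H^{-1}(D_1)}+(t\rho)^{-1}\|w_t\|_{L^\infty(D(x_0,\rho))}\le\varepsilon_0,$$

*then $w_t=0$ and $|\lambda_t|\le1/2$ a.e. in $D(x_0,\rho/2)$.*

*Proof.* We omit the index $t$. Let $Q$ be a real parametrix of $P$. It has order $1$, and $t\lambda=\Xi-Qw$ with $\Xi$ bounded in $C^1$ uniformly in $t$. Note that $w\in H^1$. Fix $x\in D(x_0,\rho/2)$. For $r\le\rho/2$ put

$$
z(r):=\phi_r*\lambda(x),\qquad Y(r):=\frac rt+\frac rt\int\frac{|w(y)|}{(r+|y-x|)^4}\,dy .
$$

*Step 1: variation of the mean.* Let $\zeta$ be a cutoff function equal to $1$ on $D(x,2r)$ and supported in $D(x,4r)$. Set

$$b:=\lambda+t^{-1}Q(\zeta w)=t^{-1}\big(\Xi-Q((1-\zeta)w)\big).$$

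The kernel bounds for $Q$ give $r|\nabla b|\le CY(r)$ on $D(x,r)$. For $0<\theta\le1$ we also have

$$\|Q^*\phi_{\theta r}(\cdot-x)\|_{L^\infty}\le C(\theta r)^{-3},\qquad\|\zeta w\|_{L^1}\le Ctr^3Y(r).$$

Consequently

$$
|b-z(r)|\le CY(r)\ \text{ on }D(x,r),\qquad|z(\theta r)-z(r)|\le C\theta^{-3}Y(r).\tag{2.20}
$$

*Step 2: decay.* Suppose that $|z(r)|\le1/2$ and that $Y(r)$ is small, so that $|b|\le3/4$ on $D(x,r)$. Put $\eta_r:=\eta((\cdot-x)/r)$. Since $\lambda\cdot w=|w|$, Proposition A.2 gives

$$
\frac t4\int\eta_r^2|w|\le t\int\eta_r^2(\lambda-b)\cdot w=-\langle Q(\eta_rw),\eta_rw\rangle+\langle[Q,\eta_r]\zeta w,\eta_rw\rangle\le\frac Cr\|\zeta w\|_{L^2}^2 .
$$

For $\tilde w:=w(x+r\,\cdot)/(tr)$, this means $\|\tilde w\|_{L^1(D_{1/2})}\le C\|\tilde w\|_{L^2(D_4)}^2$.

We have $\|\tilde w\|_{L^1(D_4)}\le CY(r)$. By (2.4), $\tilde w$ is then bounded in $C^{1/2}(D_4)$, and interpolation gives $\|\tilde w\|_{L^\infty(D_4)}\le CY(r)^{1/5}$. Hence $\|\tilde w\|_{L^1(D_{1/2})}\le CY(r)^{6/5}$. Splitting the integral in $Y(\theta r)$ at $|y-x|=r/2$, we obtain

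$$Y(\theta r)\le C\theta\,Y(r)+C\theta^{-3}Y(r)^{6/5}.$$

Fix $\theta$ with $C\theta\le1/4$. By induction and (2.20), there is $\varepsilon_1>0$ such that $|z(r)|+Y(r)\le\varepsilon_1$ implies

$$Y(\theta^jr)\le2^{-j}\varepsilon_1,\qquad|z(\theta^jr)|\le1/2\qquad\text{for all }j\ge0 .$$

*Step 3: starting the induction.* The hypothesis gives $|M_t(x_0,\rho)|\le Ct$. By Lemma 2.1,

$$|w(y)|\le Cts\log(2s/\rho)+Cs^2\qquad\text{for }s=|y-x_0|\in[\rho,1].$$

Since $w$ is bounded and $\rho\le t^2$, for $0<\beta\le1/2$ we get

$$Y(\beta\rho)\le C\varepsilon_0/\beta+C\beta,\qquad|z(\beta\rho)|\le C_\beta\,\varepsilon_0 .$$

Choose $\beta$, and then $\varepsilon_0$, so small that Step 2 applies at $r=\beta\rho$. Then $|\lambda|\le1/2$ at every Lebesgue point in $D(x_0,\rho/2)$. By (2.1), $w=0$ on that disc. ∎

#### 2.2.2 Size and shape of the stick zone

Let $Z_t:=\{x\in D_R:u_{t\tau}(x)=0\}$, and define $\varrho_t$ as in the introduction. The *width* of $Z_t$ is the least width of a strip containing it.

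**Theorem 2.9.** *Assume (H), and let $T$ and $\mathcal G$ be given by Proposition 2.6.*

(i) *For small $t$ one has $\emptyset\ne Z_t\subset D_{Ct}$, and $\limsup_{t\to0}t\log\operatorname{diam}Z_t\le-T$.*

(ii) *If $M_0\in\mathcal G$, then*

$$\lim_{t\to0}t\log\varrho_t=\lim_{t\to0}t\log\operatorname{diam}Z_t=-T,\qquad\lim_{t\to0}\frac{\operatorname{width}Z_t}{\operatorname{diam}Z_t}=0 .$$

**Remark 2.10.** The exponent $T$ depends only on $\mathrm A(p)$, $g(p)$, the tangent half-space and $M_0$. We do not know whether $t\log\varrho_t\to-T$ always holds when $M_0\notin\mathcal G$.

*Proof of Theorem 2.9.* (i) We have $|w_t-F_\tau|\le Ct$, and $F_\tau$ has degree $\pm1$ on $D_{R/2}$. Hence $\emptyset\neq Z_t\subset D_{Ct}$.

Let $x\ne x'$ lie in $Z_t$ and put $r:=|x-x'|$. By (2.4), the smaller singular value of $M_t(x,r)$ is at most $Ct$. For small $t$ this is impossible if $t^2\le r\le Ct$, since $M_t(x,r)\to M_0$ in that range by (2.5). By (2.19), it is also impossible if $e^{-T^-/t}\le r\le t^2$, for any fixed $T^-<T$. Hence $\operatorname{diam}Z_t\le e^{-T^-/t}$ for small $t$.

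(ii) *Step 1: choice of constants.* Let $\Delta_*:=\min(\Delta_0,\Delta_1)$. By Proposition 2.6(i), there is $\varepsilon_*>0$ such that every nonvanishing curve $m$ with $|m'+V(m)|\le\varepsilon_*$ satisfies

$$
|m|'\le-c_0\ \text{ where }\Delta(m)\le\Delta_*,\qquad\Delta(m)'<0\ \text{ where }\Delta(m)=\Delta_* .\tag{2.21}
$$

Let $\gamma$ correspond to $\varepsilon_*$ in Lemma 2.7, and put $L:=1/\gamma$. Let $\delta_0$ correspond to $(L+C_1,\varepsilon_0/2)$ in Lemma 2.5, and put $\delta:=\min(\gamma,\delta_0)$.

Since $M_0\in\mathcal G$, we can fix $T^-<T$, arbitrarily close to $T$, with $\Delta(\mathcal M(T^-))<\Delta_*$. Put

$$T^+:=T+2|\mathcal M(T^-)|/c_0 .$$

Then $T^+\to T$ as $T^-\to T$.

*Step 2: selection of a point and a scale.* Let $\rho$ range over $[\delta e^{-T^+/t},\,te^{-T^-/t}]$. The mean of $\lambda_t$ over $D(x,\rho)$ is continuous in $(x,\rho)$. On $|x|=R/2$ it is uniformly close to $F_\tau/|F_\tau|$, so it has degree $\pm1$. By Proposition A.4, there is a connected set $\mathcal C$ of balanced pairs that meets both ends of the range of $\rho$.

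On $\mathcal C$ consider the continuous function

$$H(x,\rho):=t^{-1}\min_{T^-\le s\le s^\rho}|m_x(s)|,\qquad s^\rho:=t\log(\delta/\rho).$$

If $H(x,\rho)\ge L$, then Lemma 2.7 applies on $[T^-,s^\rho]$. By (2.19) and (2.21),

$$
\Delta(m_x)\le\Delta_*\quad\text{and}\quad|m_x|'\le-c_0\qquad\text{on }[T^-,s^\rho].\tag{2.22}
$$

At the largest $\rho$ we have $s^\rho=T^-+o(1)$. So $H>L$ there for small $t$, by (2.19) and $|m_x'|\le C$. At the smallest $\rho$ we have $s^\rho=T^+$. There $H<L$, since (2.22) would give $|m_x(T^+)|<0$.

Hence $H(x_t,\rho_t)=L$ for some $(x_t,\rho_t)\in\mathcal C$. Put $r_t:=\rho_t/\delta$, so that

$$e^{-T^+/t}\le r_t\le\delta^{-1}te^{-T^-/t}.$$

By (2.22), $|M_t(x_t,r_t)|=Lt$, and for $r_t\le r\le e^{-T^-/t}$,

$$
|M_t(x_t,r)|\ge t\big(L+c_0\log(r/r_t)\big),\qquad\Delta(M_t(x_t,r))\le\Delta_* .\tag{2.23}
$$

*Step 3: passage to the limit.* By (2.4) and (2.18), the fields $w_t(x_t+r_t\,\cdot)/(tr_t)$ are bounded in $C^{1/2}_{\rm loc}$. Every sequence $t\to0$ thus has a subsequence along which they converge locally uniformly to some $U$, while $\lambda_t(x_t+r_t\,\cdot)$ converges weakly-$*$ to some $\lambda$.

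By (2.1) and (2.6), $(U,\lambda)$ is an entire solution, and $\int_{D_\delta}\lambda=0$. By (2.8) and (2.23),

$$|M(1)|\le L+C_1,\qquad|M(r)|\to\infty,\qquad\limsup_{r\to\infty}\Delta(M(r))\le\Delta_1 .$$

Proposition 2.4 shows that $(U,\lambda)$ is invariant in some direction $v$. Lemma 2.5 then gives

$$\|\lambda^\delta\|_{L^2(D_1)}+\|U^\delta\|_{L^\infty(D_1)}\le\varepsilon_0/2 .$$

Weak-$*$ convergence in $L^\infty$ implies strong convergence in $H^{-1}$ on discs. Fix $\ell\in\mathbb R$. By the invariance along $v$, Lemma 2.8 eventually applies with centre $x_t+\ell r_tv$ and radius $\rho_t$.

Since the sequence and $\ell$ were arbitrary, for all small $t$ we have $x_t\in Z_t$ and

$$\varrho_t\ge\tfrac12\delta r_t\ge\tfrac12\delta e^{-T^+/t},$$

and moreover $\operatorname{diam}Z_t/r_t\to\infty$. Letting $T^-\to T$ and using (i) proves the two logarithmic limits.

*Step 4: the shape.* Keep $T^-$ fixed and put $R_t:=\operatorname{diam}Z_t$. For small $t$ we have $r_t\le R_t\le e^{-T^-/t}$. By (2.4), every $x\in Z_t$ satisfies $|M_t(x_t,R_t)(x-x_t)|\le CtR_t$. By (2.23), $Z_t$ therefore lies in a strip of width $CR_t/\log(R_t/r_t)=o(R_t)$. ∎

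**Remark 2.11.** If $F_\tau\ne0$ a.e., then (2.1) and dominated convergence give

$$(u_t-F)/t\to-\mathcal S(gF_\tau/|F_\tau|)\qquad\text{in }H^1 .$$

So the derivative at zero friction involves no stick condition.

Nor can the differentiability theorem of [3] be applied at a small $t>0$ under (H), because it requires $g/|u_{t\tau}|\in L^4$ on the slip set. Indeed, $\nabla w_t\in L^q$ for every $q\in(1,\infty)$. That requirement would therefore bound $\nabla\log\max(|w_t|,\epsilon)$ in $L^3(D_R)$ uniformly in $\epsilon$. By Morrey's inequality, this contradicts $\emptyset\ne Z_t\ne D_R$.

## 3 Applications

### 3.1 Isotropic materials

Suppose that $\mathrm A(p)$ is isotropic, with shear modulus $\mu$ and Poisson ratio $\nu\in(-1,1/2)$. Cerruti's solution [7, Chapter 3] gives

$$K(\omega)=\frac{g(p)}{2\pi\mu}\big((1-\nu)I+\nu\,\omega\otimes\omega\big),\qquad|\omega|=1 .$$

**Proposition 3.1.** *In this case, every invertible matrix that is not a multiple of an orthogonal matrix belongs to $\mathcal G$.*

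*Proof.* Write $\mathcal M=O_1\operatorname{diag}(a,b)O_2^\top$ with rotations $O_1,O_2$ and $a>|b|>0$. Let $\theta$ be the angle of $O_1^\top O_2$, and put $\widetilde{\mathcal B}:=O_1^\top\mathcal B(\mathcal M)O_1$. Along (1.1),

$$\big(\log(a/|b|)\big)'=\widetilde{\mathcal B}_{22}-\widetilde{\mathcal B}_{11}.$$

Substitute $\omega=O_2(\mathsf c,\mathsf s)$, where $\mathsf c=\cos\varphi$ and $\mathsf s=\sin\varphi$, and put $N:=(a^2\mathsf c^2+b^2\mathsf s^2)^{1/2}$. Then

$$O_1^\top W(\mathcal M\omega)O_1=N^{-3}(-b\mathsf s,a\mathsf c)\otimes(-b\mathsf s,a\mathsf c).$$

Discarding the terms that are odd in $\varphi$, we obtain

$$
\widetilde{\mathcal B}_{22}-\widetilde{\mathcal B}_{11}=\frac{g(p)}{2\pi\mu}\int_0^{2\pi}\frac{(1-\nu\sin^2\theta)(a^2-b^2)\mathsf c^2\mathsf s^2+(1-\nu\cos^2\theta)(a^2\mathsf c^4-b^2\mathsf s^4)}{N^3}\,d\varphi .
$$

The second term integrates to zero, because $(a^2\mathsf c^4-b^2\mathsf s^4)/N^3=\partial_\varphi(\mathsf{cs}/N)$. Hence

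$$\big(\log(a/|b|)\big)'\ge c\,(1-b^2/a^2)/|\mathcal M| .$$

So $a/|b|$ increases. It tends to infinity, since $\int_0^Tds/|\mathcal M|=\infty$. ∎

**Remark 3.2.** For a pure twist, $M_0$ is $a$ times the rotation by $\pi/2$. Then $\mathcal B(M_0)=g(p)I/(2\mu a)$, so $M_0\notin\mathcal G$ and $T=2\mu a/g(p)$. This is the local geometry of Lubkin's torsion problem [9], whose stick zone is a disc. By Proposition 3.1, any perturbation that separates the singular values of $M_0$ produces a needle as $t\to0$.

### 3.2 Closed friction surfaces

Assume now that $\Gamma,\mathrm A,h,g$ are smooth, that $g>0$ everywhere, and that $\Gamma_{\rm N}$ is a connected component of $\Gamma$. An example is a hollow body clamped on its inner boundary. Let $\mathcal A(t)$ be the area of the strict stick set

$$\{u_{t\tau}=0,\ |\sigma_\tau(u_t)|<tg\},$$

which is the set that carries the Dirichlet condition in [3].

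**Theorem 3.3.** *For $f$ in an open dense subset of $C^\infty(\overline\Omega,\mathbb R^3)$, the field $F_\tau$ has finitely many zeros $p_1,\dots,p_m$ on $\Gamma_{\rm N}$, and Theorem 2.9(ii) applies at each of them. One has $m\ge|\chi(\Gamma_{\rm N})|$, where $\chi$ is the Euler characteristic. If $m\ge1$ and $T_i$ is the extinction time at $p_i$, then*

$$\lim_{t\to0}t\log\mathcal A(t)=-2\min_iT_i .$$

*In particular, unless $\Gamma_{\rm N}$ is a torus, $\mathcal A(t)>0$ for all small $t$.*

*Proof.* Consider the tangent fields whose zeros $p$ are all nondegenerate, with gradient in the corresponding set $\mathcal G=\mathcal G_p$. The kernel $K$ depends continuously on $p$, and $\Delta_0$ can be chosen uniformly. So the condition $M\in\mathcal G_p$ is open in $(p,M)$, and these fields form an open set for the $C^1$ topology.

They are also dense in $C^\infty$. First make the zeros nondegenerate by transversality. Then perturb the gradient at each zero, using Proposition 2.6(iii).

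The map $f\mapsto F_\tau$ is continuous by elliptic regularity, so the corresponding set of loads is open. For density, extend any smooth tangent field $v$ to a smooth field $\tilde v$ that vanishes near $\Gamma_{\rm D}$ and has zero traction on $\Gamma_{\rm N}$. This can be done continuously in $v$: the traction condition determines the normal derivative, because the acoustic tensor is invertible. Replacing $f$ by $f-\operatorname{div}(\mathrm{Ae}(\tilde v))$ replaces $F_\tau$ by $F_\tau+v$.

The bound on $m$ is the Poincaré–Hopf theorem. By (2.1) and Proposition A.1, $u_{t\tau}\to F_\tau$ uniformly on $\Gamma_{\rm N}$. So for small $t$, sticking occurs only near the points $p_i$. Near $p_i$, the area of the strict stick set lies between $c\varrho_t^2$ and $C(\operatorname{diam}Z_t)^2$. Theorem 2.9 concludes the proof. ∎

## A Notions from elliptic theory and degree theory

The first statement is the standard description of the Neumann-to-Dirichlet map, combined with local elliptic regularity. It follows from the calculus of [4].

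**Proposition A.1.** *Near an interior point of $\Gamma_{\rm N}$ around which $\Gamma$ and $\mathrm A$ are smooth, the map $z\mapsto(\mathcal Sz)_\tau$ on tangent fields is a classical pseudodifferential operator of order $-1$, up to an operator that is continuous from $L^2(\Gamma_{\rm N})$ to $C^\infty$. Its principal symbol is that of the same map for the tangent half-space with frozen moduli.*

This symbol is Hermitian and positive definite. Indeed, its quadratic form at $z$ is the energy of the decaying half-space solution with traction $ze^{i\xi\cdot x}$.

**Proposition A.2** (see [13, Chapter VI] and [14])**.** *Let $Q$ be a classical matrix pseudodifferential operator of order $m=\pm1$ on $\mathbb R^2$, with symbol estimates uniform in $x$.*

(i) *The derivatives of order $j$ of its kernel are $O(|x-y|^{-2-m-j})$ off the diagonal.*

(ii) *(Gårding) If the Hermitian part of its principal symbol is at least $c|\xi|^mI$, then*

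$$\operatorname{Re}\langle Qv,v\rangle\ge c'\|v\|_{m/2}^2-C\|v\|_{(m-1)/2}^2.$$

(iii) *(Calderón, Coifman–Meyer) If $m=1$, then $\|[Q,\chi]\|_{L^2\to L^2}\le C\|\chi\|_{W^{1,\infty}}$ for scalar functions $\chi$.*

**Lemma A.3.** *There are functions $\theta\in C_c^\infty(\mathbb R;[0,1])$, equal to $1$ near $0$, with arbitrarily small $H^{1/2}(\mathbb R)$ norm. Moreover, for all $\psi\in H^1(\mathbb R^2)$,*

$$\|\theta(y_1)\psi\|_{1/2}\le C\|\theta\|_{H^{1/2}(\mathbb R)}\|\psi\|_1 .$$

*Proof.* For the first claim, restrict logarithmic cutoff functions of small $H^1(\mathbb R^2)$ norm to a line. For the second, let $\hat\psi(\cdot,\xi)$ be the partial Fourier transform in $y_2$. In one variable,

$$\|\theta\hat\psi\|_{H^{1/2}}\le C\|\theta\|_{H^{1/2}}\|\hat\psi\|_{H^1},\qquad|\xi|\,\|\theta\hat\psi\|_{L^2}^2\le\|\theta\|_{L^2}^2\,|\xi|\,\|\hat\psi\|_{L^2}\|\partial_1\hat\psi\|_{L^2}.$$

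Square the first inequality, add the second, and integrate in $\xi$. ∎

**Proposition A.4** (Leray–Schauder continuation [8])**.** *Let $D\subset\mathbb R^2$ be a disc, and let $\Phi:\overline D\times[a,b]\to\mathbb R^2$ be continuous and nonzero on $\partial D\times[a,b]$. If $\deg(\Phi(\cdot,a),D,0)\ne0$, then some connected subset of $\Phi^{-1}(0)$ meets both $D\times\{a\}$ and $D\times\{b\}$.*
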